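# Beyond Generic Uniqueness: Global Identifiability of Known–Guessed Reliability Models with Log-Concave Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Asking a question under several rotations of an image helps to separate what a model knows from what it guesses. TDBench does this by fitting a two-class mixture to three scores from four rotations, and its main theorem asserts that the fit is unique outside a set of measure zero. We prove uniqueness at every nondegenerate parameter of a larger model. It has any number $n\ge3$ of conditionally independent views, each with its own unknown difficulty acting through a fixed link with positive log-concave density. The per-view accuracies and the all-correct and all-wrong rates determine all parameters. We also give a necessary and sufficient condition for a solution to exist, which is the same for all such links. For equally difficult views we then allow $K$ classes. A "staircase" family of scores, such as any collection of all-correct and all-wrong rates, identifies every $K$-class mixture exactly when its rank is at least $2K-1$. In that case we determine the optimal Hölder exponent of recovery.

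## 1 Introduction

A correct answer from a Vision Language Model (VLM) may reflect understanding or luck. To tell the two apart, Hou et al. (2025) pose each TDBench question under $n=4$ rotations. They record the mean accuracy $\overline{\mathrm{VE}}$, the all-correct rate RE, and the all-wrong rate MA. If a fraction $\theta$ of the questions is known and answered with accuracy $r$, and the rest are guessed with accuracy $g<r$, then

$$
\overline{\mathrm{VE}}=\theta r+(1-\theta)g,\qquad \mathrm{RE}=\theta r^n+(1-\theta)g^n,\qquad \mathrm{MA}=\theta(1-r)^n+(1-\theta)(1-g)^n. \tag{1}
$$

Their adjusted accuracy $\theta r$ is meaningful only if the scores determine it.

Their Generic Uniqueness theorem, given with a proof sketch, states that for fixed $\overline{\mathrm{VE}}$ the solution is unique off an algebraic curve. It allows up to three solutions on that curve, and it does not describe the solvable scores explicitly. The model also requires all rotations to be equally hard and all questions to fall into two classes.

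We remove the exceptional set and then lift each of these two restrictions in turn. Views are conditionally independent throughout. Our contributions are:

- **Global Identifiability with Unequal Views.** For two classes, $n\ge3$ views and any fixed link with positive log-concave density, $n+2$ scores determine all $n+2$ parameters of a nondegenerate mixture. We characterize the solvable scores exactly (Theorem 1). System (1) is a special case, which we solve in closed form for $n=4$ (Corollary 2).
- **A Sharp Threshold for $K$ Classes.** For equally difficult views and any staircase family of scores, rank $2K-1$ is necessary and sufficient for identifiability (Theorem 3).
- **Optimal Stability.** For such a family of rank at least $2K-1$, a score error $\varepsilon$ causes a worst-case Wasserstein error of order exactly $\varepsilon^{1/\kappa}$, with $\kappa$ explicit (Theorem 4). For TDBench, $\kappa=4$.

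## 2 Related Works

### 2.1 Latent Class Models

The joint law of three informative binary responses identifies a two-class model (Kruskal, 1977; Allman et al., 2009), and Xu (2017) treats restricted latent class models. With the logistic link, our two-class model is a latent class Rasch model (Lindsay et al., 1991). These works draw on the joint response law or the whole distribution of the total score. Theorem 1 uses only the marginals and two of the $2^n$ response probabilities.

### 2.2 Binomial Mixtures and Moments

The full count distribution identifies a $K$-class binomial mixture exactly when $n\ge2K-1$ (Teicher, 1963; Blischke, 1964). Singh & Singh (2026) study what this distribution reveals about pass@$k$. Recovery from the first $2K-1$ moments has Hölder exponent $1/(2K-1)$ (Wu & Yang, 2020; see also Fan & Li, 2023). Theorems 3 and 4 contain the consecutive-moment case and also cover sparse families of scores.

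Passing from a zero count to uniqueness of a measure is the classical method of Chebyshev systems (Karlin & Studden, 1966), and we use it in Appendix B. It would also give uniqueness for (1), once one notices that $1,x,x^n,(1-x)^n$ is such a system. It does not directly give Theorem 1, where the functions being integrated depend on unknown difficulties.

### 2.3 Zeros of Sparse Polynomials

For a general sum of $k$ terms $c_ix^{\alpha_i}(1-x)^{\beta_i}$, Avendaño (2009) bounds the number of zeros in $(0,1)$ by $2k-2$. Chattopadhyay et al. (2013) bound the order at $0$ by $\max_i\big(\alpha_i+\binom{k+1-i}{2}\big)$, for sorted $\alpha_i$. For independent staircase terms we need, and prove, the bounds $k-1$ and $\max_i(\alpha_i+k-i)$. We use the lattice paths of Lindström (1973) and Gessel & Viennot (1985). Relating a basis to the Bernstein basis by a totally nonnegative matrix is a standard device in geometric design (Goodman & Said, 1991).

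## 3 Design of the Reliability Models

### 3.1 Two Classes with Unequal Views

Fix a *link*: a distribution function $F$ whose density $f$ is positive on $\mathbb R$. We call the link *log-concave* if $\log f$ is concave. The logistic and probit links are examples.

On view $i$, known questions have accuracy $r_i$ and guessed questions have accuracy $g_i$. A parameter is *admissible* if $0<\theta<1$, $0\le g_i<r_i\le1$, and

$$
F^{-1}(r_i)-F^{-1}(g_i)=\Delta\qquad(i=1,\dots,n)
$$

for some $\Delta\in(0,\infty]$. Thus each view has its own difficulty, and knowledge gives a common advantage on the link scale. The value $\Delta=\infty$ means that each view has $g_i=0$ or $r_i=1$. The scores are

$$
m_i=\theta r_i+(1-\theta)g_i,\quad \mathrm{RE}=\theta\prod_i r_i+(1-\theta)\prod_i g_i,\quad \mathrm{MA}=\theta\prod_i(1-r_i)+(1-\theta)\prod_i(1-g_i). \tag{2}
$$

We number the views so that $m_1\le\dots\le m_n$. For $0<\theta<1$, let $R_\infty(\theta)$ and $M_\infty(\theta)$ be the values of RE and MA obtained by substituting

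$$
r_i=\min\Big(1,\frac{m_i}{\theta}\Big),\qquad g_i=\max\Big(0,\frac{m_i-\theta}{1-\theta}\Big). \tag{3}
$$

These two functions do not involve $F$. If $\prod_i m_i<\mathrm{RE}\le m_1$, the equation $R_\infty(\theta)=\mathrm{RE}$ has exactly one root $\theta_-\in(0,m_1]$ and exactly one root $\theta_+\in[m_2,1)$ (Appendix A.3).

### 3.2 Many Classes with Equal Views

Here each question has a success probability $x$ drawn from a law $\mu$ on $[0,1]$, and the views are independent trials given $x$. Let $\mathcal M_K$ be the set of laws with at most $K$ atoms. For integers $a,b\ge1$, define

$$
T_{a,b}(x)=\Pr\big(\mathrm{Bin}(a+b-1,x)\ge a\big),\qquad T_{a,b}(\mu)=\int T_{a,b}\,d\mu .
$$

The pairs $(1,1)$, $(n,1)$ and $(1,n)$ give $\overline{\mathrm{VE}}$, RE and $1-\mathrm{MA}$.

A finite set of pairs is a *staircase* if no two of its members satisfy both $a<a'$ and $b<b'$. Any collection of RE and MA scores, at any numbers of views, is a staircase. The *rank* $d$ is the dimension of the span of the polynomials $T_{a,b}$.

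Discarding linearly redundant scores loses no information. We therefore keep $d$ independent scores $T_i=T_{a_i,b_i}$, ordered so that

$$
a_1\le\dots\le a_d,\qquad b_1\ge\dots\ge b_d .
$$

## 4 Identifiability Results

### 4.1 Main Results

**Theorem 1 (Global uniqueness and existence).** *Let $n\ge3$, let $F$ be a log-concave link, and let $0<m_1\le\dots\le m_n<1$. System (2) has at most one admissible solution. It has one if and only if*

$$
\prod_i m_i<\mathrm{RE}\le m_1\qquad\text{and}\qquad M_\infty(\theta_-)\le \mathrm{MA}\le M_\infty(\theta_+).
$$

*Wherever $\Delta<\infty$, the solution is a $C^1$ function of the scores.*

The proof, in Appendix A, shows that RE increases with $\Delta$ and that MA increases with $\theta$ along each level curve of RE. The solution can therefore be found by two nested bisections.

**Corollary 2 (The TDBench system).** *Let $n\ge3$, $m=\overline{\mathrm{VE}}\in(0,1)$ and $q=1-m$. System (1) has at most one solution with $0\le g<m<r\le1$. It has one if and only if $m^n<\mathrm{RE}\le m$ and*

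$$
q(1-\gamma)^{n-1}\le \mathrm{MA}\le 1-m\,\frac{1-(1-\rho)^n}{\rho},
$$

*where $\rho=(\mathrm{RE}/m)^{1/(n-1)}$ and $\gamma\ge0$ solves $1+\gamma+\dots+\gamma^{n-1}=(1-\mathrm{RE})/q$.*

*Suppose that $n=4$ and a solution exists. Put*

$$
D=(\mathrm{RE}-m^4)-(\mathrm{MA}-q^4),\qquad S=q(\mathrm{RE}-m^4)+m(\mathrm{MA}-q^4),
$$

*and let $v$ be the largest real root of*

$$
\Gamma(v)=v^3+6mq\,v^2-Sv+\tfrac1{16}\big(D-6(m-q)v\big)^2 .
$$

*Then, with $s=(D-6(m-q)v)/(4v)$,*

$$
r=m+\frac{s+\sqrt{s^2+4v}}2,\qquad g=m+\frac{s-\sqrt{s^2+4v}}2,\qquad \theta=\frac{m-g}{r-g}.
$$

In particular, the three-solution alternative left open by Hou et al. never occurs.

### 4.2 Beyond Two Classes: Threshold and Stability

**Theorem 3 (Rank criterion).** *In the model of Section 3.2, consider a staircase of rank $d$.*

1. *If $d\ge2K-1$, the scores determine every $\mu\in\mathcal M_K$ within $\mathcal M_K$.*
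2. *If $d\ge2K$, they determine every $\mu\in\mathcal M_K$ among all laws on $[0,1]$.*
3. *If $d\le2K-2$, every $\mu\in\mathcal M_K$ with $K$ distinct atoms in $(0,1)$ shares its scores with a continuum of other members of $\mathcal M_K$.*

To measure stability, let $W_1$ be the 1-Wasserstein distance and put

$$
\omega(\varepsilon)=\sup\Big\{W_1(\mu,\nu):\ \mu,\nu\in\mathcal M_K,\ \max_i|T_i(\mu)-T_i(\nu)|\le\varepsilon\Big\}.
$$

**Theorem 4 (Optimal exponent).** *For a staircase of rank $d\ge j:=2K-1$, define*

$$
\kappa=\max_{1\le i\le j}\big(\max(a_i,\,b_{d+1-i})+j-i\big).
$$

*There are constants $c,C>0$, depending only on the staircase and $K$, such that*

$$
c\,\varepsilon^{1/\kappa}\le\omega(\varepsilon)\le C\varepsilon^{1/\kappa}\qquad(0<\varepsilon\le1).
$$

Both theorems are proved in Appendix B.

## 5 Case Studies

### 5.1 Case Study 1: Orientation Bias

Take the logistic link and $\theta=1/2$. Let $(g_i,r_i)=(0.1,0.25)$ on two views and $(0.75,0.9)$ on two others, so that $\Delta=\log3$. Then $\overline{\mathrm{VE}}=1/2$ and $\mathrm{RE}=0.028125<\overline{\mathrm{VE}}^{\,4}$.

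System (1) has no solution, although there are exactly two classes and no sampling noise. Theorem 1 recovers all the parameters.

### 5.2 Case Study 2: Log-Concavity Cannot Be Dropped

Take $n=3$, $\theta=1/4$, and

$$
g=(0.225,\ 0.475,\ 0.71875),\qquad r=(0.325,\ 0.575,\ 0.84375).
$$

Then $(m_1,m_2,m_3)=(\frac14,\frac12,\frac34)$ and $\mathrm{RE}=\mathrm{MA}=621/6400$. The mirrored parameter $\theta'=3/4$, $r_i'=1-g_{4-i}$, $g_i'=1-r_{4-i}$ therefore has the same scores.

Choose a smooth bijection $G:(0,1)\to\mathbb R$ with $G'>0$, $G(1-p)=-G(p)$, and the following values.

| $p$ | 0.15625 | 0.225 | 0.28125 | 0.325 | 0.425 | 0.475 |
|---|---|---|---|---|---|---|
| $G(p)$ | −7 | −6 | −4 | −3 | −2 | −1 |

For the link $F=G^{-1}$, both parameters are admissible with $\Delta=3$. So uniqueness fails for some smooth symmetric links.

### 5.3 Case Study 3: Scores for $K\ge2$ Classes

**Extreme counts.** With $n\ge2K-1$ views, report the mean accuracy and the probabilities of the $K-1$ lowest and $K-1$ highest counts of correct answers. The count probabilities span the same polynomials as $x^l$ and $(1-x)^l$ for $n-K+2\le l\le n$, so the report is equivalent to a staircase.

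The Bernstein coefficients of a nonzero affine function are affine in the index, so they cannot vanish at all of the (at least two) unreported counts. Hence the rank is $2K-1$, the mixture is identified, and $\kappa=n$. TDBench is the case $K=2$, $n=4$. Its exponent is $1/4$, while the first three moments give $1/3$.

**Doubling the views.** Report the mean accuracy together with RE and MA at $4,8,\dots,2^K$ views. The span of $x^l$ and $(1-x)^l$ contains polynomials of degrees $l$ and $l-1$, so the rank is again $2K-1$. These scores identify $K$ classes, but $\kappa=2^K$.

### 5.4 Case Study 4: Majority Votes

The majority-vote scores $T_{1,1},\dots,T_{d,d}$ have rank $d$, because their degrees differ. Yet every law with equal masses at $x$ and $1-x$ scores $1/2$ on all of them. Without the staircase condition, no rank guarantees that even two classes are identified.

## 6 Discussion

**Interpreting a failed fit.** The existence condition in Theorem 1 does not involve the link. Scores that one log-concave link cannot fit cannot be fitted by any other. For the same reason, these scores cannot be used to choose the link.

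**Limitations.** Theorem 1 needs the individual accuracies $m_i$, rather than only their mean, and treats the link as given. Three views are necessary, since for $n=2$ we have $\mathrm{MA}=1-m_1-m_2+\mathrm{RE}$. We do not treat unequal views and $K>2$ together. Theorem 4 concerns worst-case errors in the scores and is not a minimax sampling rate.

## 7 Conclusion

Under a fixed log-concave link, the known–guessed decomposition from three or more views is unique whenever an admissible one exists, even if the views differ in difficulty. For equal views and staircase scores, the rank decides how many classes can be recovered, and an explicit integer decides how stably.

# Appendix

## A Identifiability with Unequal Views

### A.1 Problem formulation

Fix $m_1,\dots,m_n$ and $\theta\in(0,1)$. The density $f$ is positive and log-concave, hence continuous. For finite $\Delta\ge0$, the equation

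$$
m_i=\theta F(u_i+\Delta)+(1-\theta)F(u_i) \tag{4}
$$

has a unique solution $u_i$, which is $C^1$ in $(\theta,\Delta,m_i)$ by the implicit function theorem. It gives $g_i=F(u_i)$ and $r_i=F(u_i+\Delta)$, and we have $u_1\le\dots\le u_n$. For $\Delta=\infty$, the equation for $m_i$ and the condition that $g_i=0$ or $r_i=1$ force (3).

The pair $(r_i,g_i)$ is continuous on $(0,1)\times[0,\infty]$. Indeed, along a sequence tending to $(\theta,\infty)$, every limit point satisfies the equation for $m_i$ and has $g_i=0$ or $r_i=1$, so it equals (3).

Substitution in (2) defines continuous functions $R(\theta,\Delta)$ and $M(\theta,\Delta)$. Admissible solutions correspond bijectively to solutions of

$$
R(\theta,\Delta)=\mathrm{RE},\qquad M(\theta,\Delta)=\mathrm{MA},\qquad (\theta,\Delta)\in(0,1)\times(0,\infty].
$$

### A.2 The Jacobian and its sign

Subscripts $\theta$ and $\Delta$ denote partial derivatives.

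**Lemma A.1 (Positive Jacobian).** *For $0<\theta<1$ and $0<\Delta<\infty$, we have $R_\Delta>0$ and $J:=R_\Delta M_\theta-R_\theta M_\Delta>0$.*

**Proof.** Put $t=\theta(1-\theta)$ and $\delta_i=r_i-g_i>0$, so that $r_i=m_i+(1-\theta)\delta_i$ and $g_i=m_i-\theta\delta_i$. Define the positive numbers

$$
U_i=\prod_{k\ne i}r_k-\prod_{k\ne i}g_k,\qquad V_i=\prod_{k\ne i}(1-g_k)-\prod_{k\ne i}(1-r_k).
$$

*Step 1: free gaps.* Let $P(s)=\prod_i(g_i+s\delta_i)$ and $Q(s)=\prod_i(1-r_i+s\delta_i)$. Both have nonnegative coefficients and degree $n\ge3$. Integration by parts gives

$$
E_P:=\tfrac12\big(P'(0)+P'(1)\big)-\big(P(1)-P(0)\big)=\tfrac12\int_0^1s(1-s)P'''(s)\,ds>0,
$$

and likewise $E_Q>0$. Also $P'(1)-P'(0)=\sum_i\delta_iU_i$ and $Q'(1)-Q'(0)=\sum_i\delta_iV_i$.

Write $\tilde R,\tilde M$ for the two scores as functions of independent variables $\theta,\delta_1,\dots,\delta_n$. Then $\partial_{\delta_i}\tilde R=tU_i$ and $\partial_{\delta_i}\tilde M=tV_i$. Since $\partial_\theta r_i=\partial_\theta g_i=-\delta_i$ in these variables,

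$$
\begin{aligned}
\partial_\theta\tilde R&=P(1)-P(0)-\theta P'(1)-(1-\theta)P'(0)=-E_P+(\tfrac12-\theta)\sum_i\delta_iU_i,\\
\partial_\theta\tilde M&=Q(0)-Q(1)+\theta Q'(0)+(1-\theta)Q'(1)=E_Q+(\tfrac12-\theta)\sum_i\delta_iV_i .
\end{aligned}
$$

*Step 2: the link constraint.* Let $f_i^0=f(u_i)$, $f_i^1=f(u_i+\Delta)$ and $\bar f_i=\theta f_i^1+(1-\theta)f_i^0$. Differentiating (4) gives

$$
\bar f_i\,du_i+\theta f_i^1\,d\Delta+\delta_i\,d\theta=0,
$$

while $d\delta_i=(f_i^1-f_i^0)\,du_i+f_i^1\,d\Delta$. Hence

$$
w_i:=\partial_\Delta\delta_i=\frac{f_i^0f_i^1}{\bar f_i}>0,\qquad \partial_\theta\delta_i=\frac{\delta_i(f_i^0-f_i^1)}{\bar f_i}.
$$

It follows that

$$
(\tfrac12-\theta)\delta_i+t\,\partial_\theta\delta_i=\frac{\delta_i\big((1-\theta)f_i^0-\theta f_i^1\big)}{2\bar f_i}=w_iz_i,
\qquad z_i:=\frac{1-\theta}{2}\,\frac{\delta_i}{f_i^1}-\frac\theta2\,\frac{\delta_i}{f_i^0}.
$$

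The chain rule now gives

$$
\begin{aligned}
R_\Delta&=t\sum_i w_iU_i>0, & R_\theta&=-E_P+\sum_i w_iz_iU_i,\\
M_\Delta&=t\sum_i w_iV_i, & M_\theta&=E_Q+\sum_i w_iz_iV_i .
\end{aligned}
$$

Therefore

$$
\frac Jt=E_Q\sum_iw_iU_i+E_P\sum_iw_iV_i+\sum_{i<k}w_iw_k\,(z_k-z_i)(U_iV_k-U_kV_i). \tag{5}
$$

The first two terms are positive. It remains to show that both differences in each term of the last sum are nonnegative.

*Step 3: log-concavity.* Fix $\Delta$, and regard $g=F(u)$, $r=F(u+\Delta)$, $\delta=r-g$, $f^0=f(u)$ and $f^1=f(u+\Delta)$ as functions of $u$. For $s\le s'$, concavity of $\log f$ makes $f(u+s')/f(u+s)$ nonincreasing in $u$. The quantities $g$, $\delta$ and $1-r$ are the integrals of $f(u+s)$ over $s<0$, $0<s<\Delta$ and $s>\Delta$, respectively. Consequently

$$
\frac g{f^0},\ \frac{\delta}{f^1}\ \text{ are nondecreasing in }u,\qquad \frac{\delta}{f^0},\ \frac{1-r}{f^1}\ \text{ are nonincreasing in }u.
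$$

This shows that $z_i\le z_k$ for $i<k$. It also shows that $g/\delta$ is nondecreasing and $(1-r)/\delta$ is nonincreasing.

Fix $i<k$. Let $A\ge B>0$ be the products of the $r_l$ and of the $g_l$ over $l\ne i,k$. Let $A'\ge B'>0$ be the corresponding products of the $1-g_l$ and of the $1-r_l$. With these four numbers held fixed, the function

$$
\psi(u)=\frac{Ar-Bg}{A'(1-g)-B'(1-r)}=\frac{A+(A-B)\,g/\delta}{A'+(A'-B')\,(1-r)/\delta}
$$

is nondecreasing. Thus $U_i/V_i=\psi(u_k)\ge\psi(u_i)=U_k/V_k$. By (5), $J>0$. ∎

### A.3 The boundary curve

For $0<\theta<m_1$, formula (3) gives $r_i=1$, $0<g_i<1$ and $dg_i/d\theta=-(1-g_i)/(1-\theta)$. So

$$
R_\infty'(\theta)=1-\prod_ig_i-\sum_i(1-g_i)\prod_{k\ne i}g_k .
$$

This is the probability of at least two failures in independent trials with success probabilities $g_i$, and so it is positive. For $\theta\ge m_1$ we have $g_1=0$ and

$$
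R_\infty(\theta)=m_1\prod_{i\ge2}\min(1,m_i/\theta).
$$

Hence $R_\infty$ increases strictly on $(0,m_1]$, equals $m_1$ on $[m_1,m_2]$, and decreases strictly on $[m_2,1)$. Its limit at both ends is $\prod_i m_i$. This justifies the definition of $\theta_\pm$.

For $\theta\le m_n$ we have $r_n=1$, and

$$
M_\infty(\theta)=(1-m_n)\prod_{i<n}\min\Big(1,\frac{1-m_i}{1-\theta}\Big).
$$

This increases strictly on $(0,m_{n-1}]$, which contains $[m_1,m_2]$ because $n\ge3$.

### A.4 Elimination to one variable

**Proof of Theorem 1.** By Lemma A.1 and continuity, $R(\theta,\cdot)$ increases strictly on $[0,\infty]$ from $\prod_im_i$ to $R_\infty(\theta)$. So a solution requires $\prod_im_i<\mathrm{RE}\le m_1$, which we now assume.

The equation $R(\theta,\Delta)=\mathrm{RE}$ is then solvable exactly for $\theta\in[\theta_-,\theta_+]$, and it has a unique solution $\Delta(\theta)\in(0,\infty]$. The graph of $\Delta(\cdot)$ is closed in the compact set $[\theta_-,\theta_+]\times[0,\infty]$, so $\Delta(\cdot)$ is continuous. Moreover $\Delta(\theta_\pm)=\infty$.

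Set $\Lambda(\theta)=M(\theta,\Delta(\theta))$. There are two cases.

- If $\mathrm{RE}<m_1$, then $\Delta(\theta)$ is finite on $(\theta_-,\theta_+)$. There $\Lambda'=M_\theta-M_\Delta R_\theta/R_\Delta=J/R_\Delta>0$.
- If $\mathrm{RE}=m_1$, the interval is $[m_1,m_2]$, possibly a single point, and $\Lambda=M_\infty$ on it.

In both cases $\Lambda$ is continuous and strictly increasing. It therefore maps $[\theta_-,\theta_+]$ bijectively onto $[M_\infty(\theta_-),M_\infty(\theta_+)]$. This proves uniqueness and the existence criterion.

At finite $\Delta$, the functions $R$ and $M$ are jointly $C^1$ in $(\theta,\Delta,m_1,\dots,m_n)$ and $J\ne0$. The implicit function theorem gives the last assertion. ∎

### A.5 Equal views and the cubic

**Proof of Corollary 2.** Fix any log-concave link. If every $m_i$ equals $m$, then Section A.1 shows that all pairs $(r_i,g_i)$ coincide. So the admissible solutions of (2) are exactly the solutions of (1) with $0\le g<m<r\le1$.

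At $\theta_+$ we have $g=0$, $\theta=m/r$ and $\mathrm{RE}=mr^{n-1}$, so $r=\rho$. At $\theta_-$ we have $r=1$, $1-\theta=q/(1-g)$ and $1-\mathrm{RE}=(1-\theta)(1-g^n)$, so $g=\gamma$. Evaluating MA at these two points gives the stated bounds.

Now let $n=4$ and take the solution. Put $x=r-m\in(0,q]$, $y=m-g\in(0,m]$, $v=xy$ and $s=x-y$. The centered success probability $Z\in\{x,-y\}$ satisfies $Z^2=sZ+v$. Its second, third and fourth moments are therefore $v$, $vs$ and $v^2+vs^2$. Expanding $\mathbb E(m+Z)^4$ and $\mathbb E(q-Z)^4$ gives

$$
D=6(m-q)v+4vs,\qquad S=6mqv+v^2+vs^2 .
$$

Hence $\Gamma(v)=0$, and

$$
\Gamma'(v)/v=2xy+6mq-(x-y)^2-3(m-q)(x-y).
$$

The right side is concave in $x$ and in $y$ separately. At the four corners of $[0,q]\times[0,m]$ it equals $6mq$, $3mq+2q^2$, $3mq+2m^2$ and $2$. So $\Gamma'(v)>0$. Since $\Gamma$ is convex on $[0,\infty)$, it has no root larger than $v$. Finally, $x$ and $-y$ are the two roots of $Z^2-sZ-v$. ∎

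## B Identifiability and Stability with $K$ Classes

### B.1 Reduction to a zero count

We have $T_i(0)=0$, and $T_i'$ is a positive multiple of $x^{a_i-1}(1-x)^{b_i-1}$. In particular the $T_i'$ are linearly independent. We use three classical results. Sign changes of a vector are counted after deleting its zero entries.

- **Lindström–Gessel–Viennot lemma.** In a finite acyclic directed graph, the determinant of the matrix counting paths from $k$ sources to $k$ sinks is a sum over vertex-disjoint families of paths joining them. Each family contributes the sign of the permutation it induces.
- **Variation diminishing** (due to Schoenberg; see Karlin, 1968, Ch. 5). If all minors of a matrix $B$ are nonnegative, then for every row vector $c$, the vector $cB$ has no more sign changes than $c$.
- **Descartes' rule.** A nonzero real polynomial has no more positive zeros, counted with multiplicity, than its coefficient vector has sign changes.

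**Lemma B.1 (Staircase polynomials).** *Let $\phi_i=x^{\alpha_i}(1-x)^{\beta_i}$, $1\le i\le k$, be linearly independent, with nonnegative integers $\alpha_1\le\dots\le\alpha_k$ and $\beta_1\ge\dots\ge\beta_k$. Put $o_l=\max_{i\le l}(\alpha_i+l-i)$. Every nonzero $p=\sum_i c_i\phi_i$ has at most $k-1$ zeros in $(0,1)$, counted with multiplicity, and vanishes at $0$ to order at most $o_k$.*

**Proof.** Let $L_i=\alpha_i+\beta_i$ and choose $N>\max_iL_i$. Multiplying $\phi_i$ by $(x+(1-x))^{N-L_i}$ gives

$$
\phi_i=\sum_{l=0}^NB_{il}\,x^l(1-x)^{N-l},\qquad B_{il}=\binom{N-L_i}{l-\alpha_i}.
$$

The entry $B_{il}$ counts paths with steps $(1,0)$ and $(0,1)$ from $(\alpha_i,\beta_i)$ to $(l,N-l)$. Describe such a path by its first coordinate $X_i(L)$ at the point where the two coordinates sum to $L$, for $L_i\le L\le N$.

Consider disjoint paths from sources $i<h$, and let $L=\max(L_i,L_h)$.

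- If $L=L_i$, then $X_i(L)=\alpha_i\le\alpha_h\le X_h(L)$.
- If $L=L_h$, then $X_i(L)\le L-\beta_i\le L-\beta_h=X_h(L)$.

The difference $X_h-X_i$ changes by at most one per step and never vanishes. So $X_i<X_h$ wherever both are defined. Disjoint families therefore preserve order, and every minor of $B$ equals the number of such families. In particular every minor is nonnegative.

Now $p=(1-x)^N\sum_l(cB)_l\,z^l$ with $z=x/(1-x)$. Variation diminishing and Descartes' rule give the first claim.

By independence, some $k\times k$ minor of $B$ is positive, so a disjoint family $X_1,\dots,X_k$ exists. Define $X_i^*=\min(X_i,o_i)$. Since $o_i\ge\alpha_i$, this is a path from the same source. Since $o_1<\dots<o_k$, the new paths are still disjoint. They end in columns of index at most $o_k$, so those columns of $B$ have rank $k$. Hence $(cB)_l\ne0$ for some $l\le o_k$, which is the second claim. ∎

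Say that a function $H$ has *at most $s$ sign changes* if at most $s$ points cut $(0,1)$ into open intervals on which $H$ is alternately nonnegative and nonpositive, starting with either sign.

**Lemma B.2 (Sign matching).** *If $H$ has at most $k-1$ sign changes, then the span of any $k$ of the $T_i'$ contains a nonzero $p$ with $pH\ge0$ on $(0,1)$.*

**Proof.** Suppose there are $s\le k-1$ cut points. Some nonzero combination $p$ of $s+1$ of the given functions vanishes at all of them. A subset of a staircase is a staircase, so by Lemma B.1 these zeros are simple and are the only zeros of $p$ in $(0,1)$. Take $p$ or $-p$. ∎

For a signed measure $\lambda$ on $[0,1]$, define its tail function $H(x)=\lambda((x,1])$. Fubini's theorem gives

$$
\int T_i\,d\lambda=\int_0^1T_i'H\,dx. \tag{6}
$$

If $\lambda=\mu-\nu$ for two laws, then $|H|\le1$ and $W_1(\mu,\nu)=\int_0^1|H|$. If moreover $\mu,\nu\in\mathcal M_K$, then $H$ is a step function with at most $2K-1$ nonzero steps, and so it has at most $2K-2$ sign changes.

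### B.2 The rank criterion

**Proof of Theorem 3.** (1) Let $\mu,\nu\in\mathcal M_K$ have equal scores. Take $p$ from Lemma B.2 with $k=2K-1$. By (6), $\int|p||H|=\int pH=0$. So $H=0$ almost everywhere, and $\mu=\nu$.

(2) Now let $\nu$ be arbitrary. The function $H$ is nonnegative before the first atom of $\mu$, nondecreasing between consecutive atoms, and nonpositive after the last. It therefore has at most $2K-1$ sign changes. The same argument applies with $k=2K$.

(3) On positive weights $\pi_l$ and points $0<x_1<\dots<x_K<1$, consider the map

$$
(\pi,x)\mapsto\sum_{l=1}^K\pi_l\big(1,T_1(x_l),\dots,T_d(x_l)\big)\in\mathbb R^{d+1}.
$$

If its derivative were not onto, some nonzero $u=c_0+\sum_i c_iT_i$ would satisfy $u(x_l)=u'(x_l)=0$ for all $l$. Such a $u$ is not constant. By Rolle's theorem, $u'$ would have at least $2K-1>d-1$ zeros in $(0,1)$, contrary to Lemma B.1. So the map is a submersion, and each nonempty level set is a manifold of dimension $2K-d-1\ge1$. ∎

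### B.3 The optimal exponent

**Proof of Theorem 4.** Put

$$
e=\max_{i\le j}(a_i+j-i),\qquad e'=\max_{i\le j}(b_{d+1-i}+j-i).
$$

Then $\kappa=\max(e,e')$ and $e,e'\ge j$. Since $T_{a,b}(1-x)=1-T_{b,a}(x)$, the reflection $x\mapsto1-x$ exchanges the roles of $e$ and $e'$. All constants below depend only on the staircase and $K$.

*Upper bound.* Let $\mathcal P$ be the compact set of polynomials $\sum_{i\le j}c_iT_i'$ with $\sum_i|c_i|=1$. By Lemma B.1, each $p\in\mathcal P$ vanishes to order at most $e-1$ at $0$, and to order at most $j-1\le e-1$ at interior points. Compactness gives a constant $\eta_1>0$ with

$$
\max_{0\le l<e}\frac{|p^{(l)}(x)|}{l!}\ge\eta_1\qquad\big(p\in\mathcal P,\ 0\le x\le\tfrac12\big).
$$

All norms on polynomials of bounded degree are equivalent. Applying this to $s\mapsto p(x+hs)$, for $[x,x+h]\subset[0,\frac12]$, gives a constant $\eta_2>0$ with

$$
\int_x^{x+h}|p|=h\int_0^1|p(x+hs)|\,ds\ge\eta_2h^e .
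$$

Let $\mu,\nu\in\mathcal M_K$ have scores within $\varepsilon$. Lemma B.2 and (6) provide $p\in\mathcal P$ with $\int|p||H|\le\varepsilon$. If a step of $H$ has absolute height $y\le1$ and meets $[0,\frac12]$ in an interval of length $h$, then

$$
\eta_2(yh)^e\le\eta_2\,y\,h^e\le\varepsilon .
$$

Summing over at most $j$ steps gives $\int_0^{1/2}|H|\le j(\varepsilon/\eta_2)^{1/e}$. By reflection, $\int_{1/2}^1|H|$ is at most a constant times $\varepsilon^{1/e'}$. Since $\varepsilon\le1$, the upper bound follows.

*Lower bound.* By reflection we may assume $\kappa=e$. Let $\mathcal V=\operatorname{span}(T_1,\dots,T_d)$, and let $\mathcal V_e$ consist of its elements that vanish at $0$ to order at least $e$.

Choose $i\le j$ with $e=a_i+j-i$. The polynomials $T_i,\dots,T_d$ vanish at $0$ to order at least $a_i$. Imposing $j-i$ further linear conditions on their span shows that $\dim\mathcal V_e\ge d-j+1$.

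By Lemma B.1 applied to derivatives, a nonzero element of $\operatorname{span}(T_1,\dots,T_{j-1})$ vanishes at $0$ to order at most $e-1$. Therefore

$$
\mathcal V=\operatorname{span}(T_1,\dots,T_{j-1})\oplus\mathcal V_e . \tag{7}
$$

For $0<h<1/(2K)$, choose a nonzero signed measure $\lambda$ on $\{h,2h,\dots,2Kh\}$ that annihilates $1,T_1,\dots,T_{j-1}$. This is possible because there are $2K-1$ conditions on $2K$ masses. The tail function $H$ of $\lambda$ takes values $H_1,\dots,H_j$ on the $j$ gaps between these points, not all zero, and it vanishes elsewhere.

These values are all nonzero and alternate in sign. This is clear for $j=1$. For $j>1$, if it failed, $H$ would have at most $j-2$ sign changes. Lemma B.2 would then give $p\in\operatorname{span}(T_1',\dots,T_{j-1}')$ with $\int pH>0$, contradicting (6).

The mass of $\lambda$ at $lh$ is $H_{l-1}-H_l$, where $H_0=H_{2K}=0$. So the masses also alternate in sign. After rescaling, $\lambda=\mu-\nu$ with $\mu,\nu\in\mathcal M_K$. The two supports are at distance $h$, so $W_1(\mu,\nu)\ge h$.

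By (7), each $T_i$ is the sum of a polynomial annihilated by $\lambda$ and a fixed polynomial divisible by $x^e$. Hence $|T_i(\mu)-T_i(\nu)|\le C_1h^e$ for every $i$, with $C_1$ independent of $h$. Taking $h=c\,\varepsilon^{1/e}$ with $c$ small enough gives $\omega(\varepsilon)\ge c\,\varepsilon^{1/\kappa}$. ∎
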